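# Minimax Rates for Ranking and Combining Dependent Transformed-Gaussian Scores without Labeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive scores often have to be ranked and merged before any outcome has been observed. We determine the cost of both tasks when $M$ scores are Gaussian in each of two classes after unknown increasing transformations, with a common unknown covariance. We assume fixed bounds on the prevalence, the smallest eigenvalue and the total separation. We also assume that no score is worse than chance, that two scores are informative, and that the optimal rule uses at most $s$ scores, with $s\log(MN)$ small relative to the sample size $N$.

Unlabeled data then rank the scores to an AUC resolution of order $\sqrt{\log M/N}$. For $M\ge4$ and $s\ge3$, labels cannot improve this order. Combining is harder. The minimax excess Brier score and excess misclassification risk have order $N^{-1/3}+s/N$ in probability, up to logarithmic factors in the second term. The first term arises when one score makes the others nearly redundant. It drops abruptly to $1/(N\omega^2)$ once an explicit diversity index $\omega$ exceeds a multiple of $N^{-1/6}$. One polynomial-time algorithm attains all these rates without knowing $s$, $\omega$ or the dependence structure.

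## 1. Introduction

Gene prioritization, diagnostic testing and anomaly detection all produce competing continuous scores for an outcome that is rarely observed. A user wants to know which score is most accurate and how to build a combination that improves on it. The scores are usually dependent, and they are reported on unrelated scales.

Most label-free methods descend from the conditional independence model of Dawid and Skene (1979). They include spectral methods (Parisi, Strino, Nadler, & Kluger, 2014) and nonparametric mixtures (Hall & Zhou, 2003). Jaffe, Fetaya, Nadler, Jiang, and Kluger (2016) allowed latent groups of dependent binary classifiers. Afshar, Chen, Han, and Lin (2024), our starting point, carried that structure to Gaussian scores in their structured unsupervised ensemble learning (SUEL) model. They suggest transforming non-Gaussian scores beforehand. However, normality is needed within each class, and the classes are unobserved. The transformations are therefore part of the estimation problem.

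Existing theory suggests that this extra step is cheap. With labels, discriminant analysis can be extended to unknown transformations (Lin & Jeon, 2003; Han, Zhao, & Liu, 2013). Without labels but on a known scale, excess risk of order $s\log M/N$ is attainable under separation and initialization conditions (Cai, Ma, & Zhang, 2019). When labels and scales are both missing, the model is a Gaussian mixture copula (Li, Brown, Huang, & Bickel, 2011). The closest work we know is by Zhang, Wang, Wang, Zhou, and Zou (2026). They study a mixture with unknown coordinatewise transformations and report, under their conditions, excess risk of order $s\log(MN)/N$ for an iterative algorithm.

We show that no bound of that form holds uniformly, even for two scores and a compact identifiable parameter set. Under assumptions (A1)–(A3) below, and with $s\log(MN)/N$ small, our contributions are the following.

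- The scores can be ranked at rate $\sqrt{\log M/N}$.
- The minimax excess risk of combining them contains an additional term of exact order $N^{-1/3}$.
- This term undergoes a phase transition in the diversity of the scores. Our upper and lower bounds for it match outside a constant-factor window.
- For fixed $M$, an ensemble that can beat the best single score by $g$ in Brier score needs of order $g^{-3}$ unlabeled samples, in the worst case, to realize half of that gain.

Slow rates are familiar for mixtures whose components merge (Chen, 1995; Heinrich & Kahn, 2018). Here the two classes stay apart, and the loss comes from the unknown scale. The local geometry resembles the singular-information models of Rotnitzky, Cox, Bottai, and Robins (2000), in which the sign of a parameter is harder to learn than its size.

Section 2 gives the model, its properties and the algorithms. Section 3 states the main theorems, Section 4 applies them, and Section 5 discusses limitations. Proofs are in the Supplemental materials at the end.

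## 2. Materials and methods

### 2.1 Problem setup

We observe $N$ independent copies of $f=(f_1,\dots,f_M)$, where

$$Y\sim\mathrm{Bernoulli}(\pi),\qquad Z\mid Y\sim N(\delta Y,\Sigma),\qquad f_i=\psi_i(Z_i).\tag{1}$$

The links $\psi_i$ are unknown and strictly increasing. Without loss of generality, $\Sigma=(\rho_{ij})$ has unit diagonal. Write $\theta=(\pi,\delta,\Sigma)$, $\beta=\Sigma^{-1}\delta$ and $\Delta^2=\delta^T\beta$. Score $i$ has $\mathrm{AUC}_i=\Phi(\delta_i/\sqrt2)$. The optimal combination is

$$\eta=P(Y=1\mid Z)=\frac1{1+e^{-\lambda}},\qquad \lambda=\beta^T(Z-\delta/2)+\operatorname{logit}\pi .$$

Fix $L\ge2$ and $2\le s\le M$. The class $\Theta(M,s)$ is defined by three assumptions.

- **(A1)** $1/L\le\pi\le1-1/L$, $\Sigma\succeq I/L$ and $\Delta\le L$.
- **(A2)** Every $\delta_i\ge0$, and at least two are $\ge1/L$.
- **(A3)** $\beta$ has at most $s$ nonzero entries.

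These imply $\delta_i\le L$ and $|\rho_{ij}|\le1-1/L$ for $i\ne j$. Some assumption like (A2) is needed: a lone informative score that is independent of the others could be a transformed noise variable. Taking $s=M$ removes (A3). No block structure or upper eigenvalue bound is imposed on $\Sigma$. Constants $c,C>0$ depend only on $L$ and may change between occurrences.

We use four losses.

- $\mathcal R$ is the largest AUC gap between two scores that are ranked in the wrong order.
- $\mathcal A=\max_i|\widehat{\mathrm{AUC}}_i-\mathrm{AUC}_i|$.
- $\mathcal B=E(\hat\eta(f)-\eta)^2$ is the excess Brier score on a new sample.
- $\mathcal E$ is the misclassification probability on a new sample minus the Bayes risk.

### 2.2 Diversity of the scores

Define

$$\kappa_{ij}=\delta_j-\rho_{ij}\delta_i,\qquad \omega(\theta)=\min_i\max_j|\kappa_{ij}|.\tag{2}$$

The number $\kappa_{ij}$ is the effect of the label on $Z_j$ with $Z_i$ held fixed. Thus $\omega(\theta)=0$ exactly when one score is sufficient for the label, or equivalently when $\beta$ has a single nonzero entry.

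### 2.3 Properties of the model

Let $p$ be the density of $Z$, let $F_i$ and $p_i$ be its marginal distribution functions and densities, and put $\eta_i(x)=P(Y=1\mid Z_i=x)$. The scores and $Z$ have the same copula, denoted $\Psi_\theta$.

***Property 1.*** *Write $(x,w)=(F_i^{-1}(u_i))_i$, with $x$ the first coordinate. Put $\rho=(\rho_{1j})_{j>1}$, $\kappa=(\kappa_{1j})_{j>1}$ and $V=\eta_1(1-\eta_1)$. Let $G$ be the distribution function of $N(0,\Gamma)$, where $\Gamma=\Sigma_{-1,-1}-\rho\rho^T$. Then*

$$\frac{\partial\Psi_\theta(u)}{\partial\delta_1}=p_1(x)V(x)\,[G(w-\rho x)-G(w-\rho x-\kappa)].\tag{3}$$

The derivative vanishes when score 1 is sufficient. In that case, replacing $Z_1$ by $Z_1+tY$ has the same first-order effect on the law of $Z$ as the change of scale $Z_1\mapsto Z_1+t\eta_1(Z_1)$. The perturbations $t$ and $-t$ then give copulas that differ by $O(t^3)$. Yet they call for opposite corrections from the other scores. This is the source of the slow rate.

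The next lemma shows that there is no other degeneracy. Its first part is included for completeness, and we claim no novelty for it.

***Lemma 1.*** *Let $0<\pi<1$, $\Sigma\succ0$ and $\delta\ge0$, with at least two positive entries.*

*(a) If $\theta'$ has $\delta'\ge0$ and $\Psi_{\theta'}=\Psi_\theta$, then $\theta'=\theta$.*

*(b) The derivative of $\theta\mapsto\Psi_\theta$ is injective if $\omega(\theta)>0$. If score $i$ is sufficient, its kernel is the $\delta_i$ direction.*

For $m\in\{2,3\}$, let $\mathcal K_m$ be the set of $m$-score parameters with $1/L\le\pi\le1-1/L$, $\Sigma\succeq I/L$ and $\delta\in[0,L]^m$. Let $\|\cdot\|$ be the supremum norm on $[1/4,3/4]^m$.

***Lemma 2.*** *Let $\theta,\theta'\in\mathcal K_m$, where two entries of $\delta$ are at least $1/(2L)$. Put $\varepsilon=\|\Psi_\theta-\Psi_{\theta'}\|$.*

*(a) $|\theta-\theta'|\le C\varepsilon^{1/3}$.*

*(b) If $\omega(\theta)>0$ and $\varepsilon\le c\,\omega(\theta)^3$, then $|\theta-\theta'|\le C\varepsilon/\omega(\theta)$.*

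*(c) If $\delta_a\ge\max_i\delta_i-1/(4L^2)$, then every coordinate of $\theta-\theta'$ other than $\delta_a-\delta_a'$ is at most $C\varepsilon$ in absolute value.*

Only one parameter, the accuracy of the best score, can therefore be hard to estimate.

### 2.4 Ranking the scores

Split the sample into four parts of size $n=\lfloor N/4\rfloor$. To *fit* a set $J$ of two or three scores, minimize $\|\hat\Psi_J-\Psi_\theta\|$ over $\mathcal K_{|J|}$ to within $O(1/N)$, where $\hat\Psi_J$ is the empirical copula. There are at most seven parameters, so grid search takes polynomial time. If a step below is undefined, the output is arbitrary.

**Algorithm 1: Estimating and ranking the accuracies**

1. Fit all pairs on part 1. Keep those whose two fitted separations $\delta_i$ are at least $3/(4L)$. Select the pair containing the largest fitted separation. Call that score $a$ and its partner $a'$.
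2. On part 2, fit $\{a,a'\}$ to obtain $\hat\pi$, $\hat\delta_{a'}$, $\hat\rho_{aa'}$ and a provisional $\tilde\delta_a$. For each other $j$, fit $\{a,a',j\}$ to obtain $\hat\delta_j$ and $\hat\rho_{aj}$.
3. Let $k\ne a$ maximize $|\hat\delta_k-\hat\rho_{ak}\tilde\delta_a|$. Fit $\{a,a',k\}$ on part 3 to obtain $\hat\delta_a$.

**Output:** The estimates $\Phi(\hat\delta_i/\sqrt2)$ and their order.

### 2.5 Combining the scores

Let $Q(\pi,d,u)$ be the $u$-quantile of $(1-\pi)N(0,1)+\pi N(d,1)$. Step 2 below is an $\ell_1$-penalized discriminant in the spirit of Mai, Zou, and Yuan (2012). Its constant $C_0$ depends only on $L$.

**Algorithm 2: Computing the ensemble score**

1. In part 3, replace each value of score $i$ by $Q(\hat\pi,\hat\delta_i,\mathrm{rank}/(n+1))$. Let $\hat S$ be the resulting sample covariance, with divisor $n$.
2. Let $\hat b$ minimize $\frac12v^T\hat Sv-\hat\delta^Tv+C_0\sqrt{\log(MN)/N}\,|v|_1$ over $|v|_2\le L^2$.
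3. Set $\hat\beta=\hat b/\{1-\hat\pi(1-\hat\pi)\hat\delta^T\hat b\}$.
4. For a new $f$, let $B_i$ count the values of score $i$ in part 4 that lie below $f_i$. Set $\hat u_i=(B_i+1)/(n+2)$ and $X_i=Q(\hat\pi,\hat\delta_i,\hat u_i)$.

**Output:** $\hat\lambda=\hat\beta^T(X-\hat\delta/2)+\operatorname{logit}\hat\pi$, the probability $\hat\eta=1/(1+e^{-\hat\lambda})$, and the label $1\{\hat\lambda>0\}$.

## 3. Results

***Theorem 1.*** *There are $c,C>0$ and $C_1\ge1$, depending only on $L$, with the following property. Let $s\log(MN)\le cN$ and $\theta\in\Theta(M,s)$, with any strictly increasing links. Put*

$$r=\begin{cases}N^{-1/6},&N\omega(\theta)^6<C_1,\\ 1/(\omega(\theta)\sqrt N),&N\omega(\theta)^6\ge C_1.\end{cases}$$

*With probability at least $0.9$, Algorithms 1 and 2 satisfy*

$$\mathcal R\le C\sqrt{\frac{\log M}N},\qquad \mathcal A\le C\Big(r+\sqrt{\frac{\log M}N}\Big),$$

$$\mathcal B\le C\Big(r^2+\frac{s\log(MN)}N\Big),\qquad \mathcal E\le C\Big(r^2+\frac{s\log(MN)\log N}N\Big).$$

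***Theorem 2.*** *There are absolute constants $c,c_1,\omega_0>0$ with the following property. Let $s\log(MN)\le cN$ and $0\le\omega\le\omega_0$. Put $r_*=N^{-1/6}$ if $N\omega^6\le c_1$, and $r_*=1/(\omega\sqrt N)$ otherwise. For every procedure and each inequality below, there are links and a $\theta\in\Theta(M,s)$ with $\omega(\theta)\ge\omega$ under which that inequality has probability at least $1/3$.*

*(a) $\mathcal A\ge cr_*$; $\ \mathcal B\ge cr_*^2$; $\ \mathcal E\ge cr_*^2$.*

*(b) If $M\ge4$ and $s\ge3$: $\ \mathcal R,\mathcal A\ge c\sqrt{\log M/N}$; $\ \mathcal B,\mathcal E\ge c\,s\log(eM/s)/N$. These hold even if the labels and links are given.*

Taking $\omega=0$ gives the rates in the abstract. For fixed $M$, the minimax order of both $\mathcal B$ and $\mathcal E$ is exactly $N^{-1/3}$. As $N\omega^6$ crosses the window $[c_1,C_1]$, that order falls to $N^{-2/3}$.

The links used in part (a) are analytic. Smoothness assumptions therefore do not remove the slow rate, and it persists in every model that contains (1).

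## 4. Case studies

### 4.1 Latent groups

In the SUEL model, each score is a multiple of its group's latent Gaussian score plus independent Gaussian noise. The groups are independent given $Y$.

***Corollary 1.*** *Suppose a SUEL model is observed through unknown increasing links, and its standardized parameter lies in $\Theta(M,M)$. Suppose noise accounts for at least $1/L$ of each within-class variance. Then $\omega(\theta)\ge L^{-2}$. If $M\log(MN)\le cN$, then with probability at least $0.9$, $\mathcal A\le C\sqrt{\log M/N}$ and $\mathcal B\le CM\log(MN)/N$.*

Afshar et al. (2024) found their method sensitive to the estimated number of groups. Corollary 1 requires neither that number nor the assignments.

### 4.2 Improving on the best single score

The gain available from combining is $\gamma(\theta)=\min_iE(\eta-\eta_i)^2$. It is the Brier score of the best calibrated single predictor minus that of the optimal ensemble.

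***Corollary 2.*** *Fix $M\ge2$ and work in $\Theta(M,M)$.*

*(a) As $g\to0$, order $g^{-3}$ unlabeled samples are necessary and sufficient to guarantee $\mathcal B\le\gamma(\theta)/2$ with probability $0.9$ whenever $\gamma(\theta)\ge g$.*

*(b) Suppose $\ell\le N$ labeled samples are added. For large $N$, the minimax order of $\mathcal B$ in probability is $\min(N^{-1/3},1/\ell)$, up to an additive $O(\log N/N)$.*

In particular, fewer than $N^{1/3}$ labels leave the worst-case rate unchanged.

## 5. Conclusion

Under (A1)–(A3), missing labels and unknown scales leave the rate for ranking intact but add a cube-root term to the risk of combining. That term comes entirely from the accuracy of a nearly sufficient score.

The analysis has limitations. The upper bounds assume two classes and a common covariance. We do not track the dependence of constants on $L$, so vanishing prevalence and uniformly weak scores are not covered. Logarithmic gaps remain in the dimension term. Finally, the grid search is polynomial but not tuned for practice, and we report no experiments.

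## Supplemental materials

### S1. Proof of Property 1

We have $\Psi_\theta(u)=P(Z_1\le x,Z_{-1}\le w)$. Given $(Z_1,Y)$, the vector $Z_{-1}$ is $N(\rho Z_1+\kappa Y,\Gamma)$.

Raising $\delta_1$ translates class 1. At fixed $(x,w)$, this changes the probability at rate $-p_1\eta_1G(w-\rho x-\kappa)$. The quantile $x$ also moves, at speed $-\partial_{\delta_1}F_1/p_1=\eta_1$. That contributes

$$\eta_1p_1[(1-\eta_1)G(w-\rho x)+\eta_1G(w-\rho x-\kappa)].$$

The sum is (3). ∎

### S2. Proof of Lemma 1

**(a)** First take two scores with $\delta_1,\delta_2>0$. Mark the quantities of the second parameter by tildes, and put $T_i=\tilde F_i^{-1}\circ F_i$.

Since $\Phi(x-\delta_i)\le F_i(x)\le\Phi(x)$, the function $T_i(x)-x$ is bounded. Its derivative tends to zero at $\pm\infty$. Indeed, $T_i'$ is a ratio of hazard rates, and also of reversed hazard rates, which are asymptotic to $|x|$ in the respective tails.

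Equal copulas give $p(x,w)=\tilde p(T_1x,T_2w)T_1'(x)T_2'(w)$. Put $\Omega=\Sigma^{-1}$. Taking the mixed derivative of the logarithm gives

$$-\Omega_{12}+\beta_1\beta_2\eta(1-\eta)=T_1'(x)T_2'(w)\,[-\tilde\Omega_{12}+\tilde\beta_1\tilde\beta_2\tilde\eta(1-\tilde\eta)],\tag{4}$$

where $\tilde\eta$ is evaluated at $(T_1x,T_2w)$. Going to infinity along a generic ray shows $\Omega_{12}=\tilde\Omega_{12}$.

If this value is nonzero, let $w\to\infty$ with $x$ fixed. Both logistic terms tend to zero, so $T_1'\equiv1$.

If it is zero, then $\beta=\delta$ and $\tilde\beta=\tilde\delta$, and (4) forces $\tilde\delta_1\tilde\delta_2>0$. Divide (4) by its value at $(0,w)$ and let $w\to\pm\infty$:

$$e^{\mp\delta_1x}=\frac{T_1'(x)}{T_1'(0)}\,e^{\mp\tilde\delta_1(T_1(x)-T_1(0))}.$$

Multiplying these two identities shows that $T_1'$ is constant, so again $T_1'\equiv1$.

Thus $\delta_1Y$ and $\tilde\delta_1\tilde Y$ have the same law up to translation. Hence $\pi=\tilde\pi$ and $\delta_1=\tilde\delta_1$.

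In general, apply this to each pair of positive entries of $\delta$, and then exchange the two parameters. We obtain $\delta=\tilde\delta$. The margins and copulas now agree, so $\Sigma=\tilde\Sigma$.

**(b)** Let dots denote derivatives in a direction $\dot\theta$. The quantiles move at speeds

$$v_i(x)=\dot\delta_i\eta_i(x)+\dot\pi\,\frac{\Phi(x)-\Phi(x-\delta_i)}{p_i(x)}.$$

Each $v_i$ is bounded. If $\delta_i=0$, it is the constant $\pi\dot\delta_i$. If $\delta_i>0$, its limits at $-\infty$ and $+\infty$ are $0$ and $\dot\delta_i$. In that case it is constant only if $\dot\delta_i=\dot\pi=0$.

Write $\log p=q+\log(1+e^\lambda)$, where $q=\mathrm{const}-z^T\Omega z/2$. Regard $\dot\Psi$ as a function of $z$ through $u_i=F_i(z_i)$. Its mixed derivative in all coordinates is $\dot p+\sum_i\partial_i(v_ip)$. Dividing by $p$ gives

$$H+\eta D,\qquad H=\dot q+\sum_i[v_i'-v_i(\Omega z)_i],\qquad D=\dot\lambda+\sum_i\beta_iv_i.\tag{5}$$

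Suppose (5) vanishes. We claim that $v_i$ is constant whenever $\beta_j\ne0$ for some $j\ne i$.

Let $\mathsf d$ be a third-order difference in $z_i$, with any step. Then $\mathsf dH=\mathsf d[v_i'-v_i(\Omega z)_i]$ is affine in the other coordinates, and $\mathsf dD=\beta_i\,\mathsf dv_i$. As $\beta_jz_j\to-\infty$, the term $\mathsf d(\eta D)$ tends to zero. So $\mathsf dH\equiv0$, which gives $\Omega_{ik}\,\mathsf dv_i=0$ for every $k\ne i$. Letting $\beta_jz_j\to+\infty$ now gives $\beta_i\,\mathsf dv_i=0$.

If $\beta_i$ and all these $\Omega_{ik}$ vanish, then $\delta_i=0$. Otherwise $v_i$ is a bounded polynomial. The claim follows in both cases.

If $\omega(\theta)>0$, the claim covers every $i$. If score 1 is sufficient, the $\delta_1$ direction lies in the kernel by (3), so we may assume $\dot\delta_1=0$. The claim covers every $i>1$. One such $i$ has $\delta_i>0$, so $\dot\pi=0$, and then $v_1=0$.

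In either case all $v_i$ are constant, so $H$ and $D$ are polynomials. Since $\eta$ is not rational, both vanish. The polynomial $\dot q$ has no linear part, so $H=0$ gives $v=0$ and $\dot\Omega=0$. Hence $\dot\theta=0$. ∎

### S3. Proof of Lemma 2

The map $\theta\mapsto\Psi_\theta$ is smooth into the continuous functions on $[1/4,3/4]^m$. The copula and its parameter derivatives are analytic in $u$, so Lemma 1 remains valid on this cube.

By Lemma 1(a) and compactness, $\varepsilon$ is bounded below whenever $|\theta-\theta'|$ is. Also $\omega\le2L$. It therefore suffices to treat $\theta,\theta'$ near one admissible point $\theta_0$. If $\omega(\theta_0)>0$, Lemma 1(b) gives $|\theta-\theta'|\le C\varepsilon$ there, and all three claims follow.

Suppose instead that score 1 is sufficient at $\theta_0$. Some $j>1$ has $\delta_j=\rho_{1j}\delta_1>0$. We can therefore use local coordinates $\xi=(\pi,d,\Sigma)$, $\nu$ and $t$, defined by

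$$\delta_1=d+t,\qquad\delta_{-1}=\rho d+\nu,\qquad\nu_j=0.$$

Then $\kappa=\nu-t\rho$ and $\partial_t=\partial_{\delta_1}$. Put $y=(\xi,\nu)$.

**Independence of the leading derivatives.** We show that the components of $\partial_y\Psi$, $\partial_\nu\partial_t\Psi$, $\partial_t^2\Psi$ and $\partial_t^3\Psi$ are linearly independent at $\theta_0$.

The bracket in (3) vanishes at $\kappa=0$. Consequently, for a direction $\dot\nu$ and a scalar $\alpha$,

$$\partial_\nu\partial_t\Psi[\dot\nu]+\alpha\,\partial_t^2\Psi=p_1V\,(\dot\nu-\alpha\rho)\cdot\nabla G(w-\rho x).\tag{6}$$

When only $t$ varies, $w$ stays fixed and $x$ becomes $x+t\eta_1(x)+O(t^2)$. Expanding (3) to second order gives, for a smooth function $A$,

$$\partial_t^3\Psi=\big[A(x)(\rho\cdot\nabla)+p_1V(2\eta_1-1)(\rho\cdot\nabla)^2\big]G(w-\rho x).\tag{7}$$

Take the mixed derivative in all coordinates of $(x,w)$, divide by $p$, and then apply $\partial_x^2$. This linear operation has the following effects.

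- A first derivative of $\Psi$ becomes affine in $w$. To see this, use (5) with $\eta=\eta_1(x)$ and $\beta_{-1}=0$. The terms containing $v_i$ with $i>1$ are affine in $x$ and disappear.
- Expression (6) becomes a polynomial in $w$ of degree at most two. Its quadratic part is $-V''\{(\dot\nu-\alpha\rho)^T\Gamma^{-1}w\}\{\rho^T\Gamma^{-1}w\}$.
- Expression (7) becomes a cubic in $w$ with leading part $\{V(2\eta_1-1)\}''(\rho^T\Gamma^{-1}w)^3$.

Both $V$ and $V(2\eta_1-1)$ are bounded and nonconstant, so neither second derivative vanishes identically.

In a vanishing linear combination, the cubic part first eliminates $\partial_t^3\Psi$. The quadratic part then gives $\dot\nu=\alpha\rho$. Coordinate $j$ forces $\alpha=0$ and $\dot\nu=0$. Finally, $\partial_y\Psi$ is injective by Lemma 1(b). This proves independence.

**Local distance.** By (3), $\partial_t\Psi(\xi,0,0)=0$ for every $\xi$. Taylor's formula gives

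$$\partial_t\Psi(\xi,\nu,\tau)=\{\partial_\nu\partial_t\Psi(\theta_0)+o(1)\}\nu+\tau\,\partial_t^2\Psi(\xi,0,0)+\tfrac12\tau^2\{\partial_t^3\Psi(\theta_0)+o(1)\}.$$

Here $o(1)$ tends to zero uniformly as the neighborhood shrinks. Integrate from $t'$ to $t$, and add

$$\Psi(y,t')-\Psi(y',t')=\{\partial_y\Psi(\theta_0)+o(1)\}(y-y').$$

Linear independence lets us absorb every error term, so

$$\varepsilon\asymp|y-y'|+|\nu||t-t'|+|t^2-t'^2|+|t^3-t'^3|.\tag{8}$$

Part (a) follows from $|t^3-t'^3|\ge|t-t'|^3/4$.

For (b), note that $\omega(\theta)\le C(|\nu|+|t|)$. If $\varepsilon/\omega(\theta)^3$ is small enough, part (a) gives

$$|\nu|+|t+t'|\ge|\nu|+2|t|-C\varepsilon^{1/3}\ge c\,\omega(\theta).$$

Now apply (8).

For (c), score 1 leads all others at $\theta_0$ by at least $\delta_1/L\ge1/(2L^2)$. Thus $a=1$ nearby. Every parameter other than $\delta_1$ is a smooth function of $y$, and $|y-y'|\le C\varepsilon$. ∎

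### S4. Proof of Theorem 1

Put $e_0=\sqrt{\log M/N}$, $e_1=\sqrt{\log(MN)/N}$ and $\zeta=r+e_1\sqrt s$. Since $r\le N^{-1/6}$, the sample size assumption makes all three as small as needed. We use a fixed number of events, with constants chosen so that their failure probabilities sum to at most $0.1$.

**Step 1: Selecting the first pair.** In a fixed dimension, the empirical distribution function has uniform error above $x$ with probability at most $Ce^{-cnx^2}$ (Kiefer, 1961). Copulas are Lipschitz. Hence a fitted copula has error $CN^{-1/2}$ for one prespecified set, and $Ce_0$ for all pairs and triples at once.

By Lemma 2(a), a pair has parameter error at most $Ce_0^{1/3}\le1/(8L^2)$ whenever its true separations, or its fitted separations, are both at least $1/(2L)$. The two best scores therefore form an eligible pair. The selected pair satisfies

$$\delta_a,\delta_{a'}\ge1/(2L),\qquad\delta_a\ge\max_i\delta_i-1/(4L^2).$$

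For $i\ne a$, it follows that $\kappa_{ia}\ge\delta_a-(1-1/L)\max_j\delta_j\ge1/(2L^2)$. Thus every set $J\ni a$ satisfies

$$\omega(\theta_J)\ge\min\Big\{\frac1{2L^2},\ \max_{j\in J}|\kappa_{aj}|\Big\}.\tag{9}$$

**Step 2: Accuracies and ranking.** Lemma 2(c) gives errors at most $Ce_0$ for $\hat\pi$, and for all $\hat\delta_j$ and $\hat\rho_{aj}$ with $j\ne a$. The sets used for $\tilde\delta_a$ and $\hat\delta_a$ were chosen on earlier parts. Lemma 2(a) therefore bounds both errors by $CN^{-1/6}$. It follows that

$$|\kappa_{ak}|\ge\omega(\theta)-C(e_0+N^{-1/6}).$$

Suppose $N\omega(\theta)^6\ge C_1$, with $C_1$ large. If $e_0\le N^{-1/6}$, then (9) gives $\omega(\theta_{\{a,a',k\}})\ge c\,\omega(\theta)$, and Lemma 2(b) applies. If $e_0>N^{-1/6}$, the error is already at most $Ce_0$. In all cases,

$$|\hat\delta_a-\delta_a|\le C(r+e_0),\qquad|\hat\pi-\pi|+\max_{j\ne a}|\hat\delta_j-\delta_j|\le Ce_0.\tag{10}$$

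This bounds $\mathcal A$.

If $\delta_a$ exceeds every other separation by $1/(4L^2)$, score $a$ is correctly ranked first. Otherwise some $j\neq a$ has $\kappa_{aj}\ge\delta_a/L-1/(4L^2)\ge1/(4L^2)$. Then (9) gives $r\le Ce_0$. In both cases $\mathcal R\le Ce_0$.

**Step 3: Recovering the latent scale.** The quantile $x=Q(\pi,d,u)$ is uniformly Lipschitz in $(\pi,d,W)$, where $W=\Phi^{-1}(u)$. Its derivatives in $\pi$ and $d$ are the bounded speeds of S2. Its derivative in $W$ is a ratio of hazard rates for $W\ge0$, and of reversed hazard rates for $W\le0$. Both rates have order $1+|W|$, because $W\le x\le W+d$.

Let $B\sim\mathrm{Bin}(n,u)$, $\hat u=(B+1)/(n+2)$ and $\chi(u)=E\{\Phi^{-1}(\hat u)-\Phi^{-1}(u)\}^2$. We claim

$$\chi(u)\le\frac C{nu(1-u)},\qquad\int_0^1\chi(u)\,du\le\frac{C\log n}n.\tag{11}$$

The function $\Phi^{-1}(u)$ is Lipschitz in $\operatorname{logit}u$. By symmetry, it suffices to bound $E\log^2(\hat u/u)$. Use $\log^2x\le x+1/x-2$ and $E(B+1)^{-1}\le1/((n+1)u)$. These give $E\log^2(\hat u/u)\le2/(nu)$. For $u\le1/n$, the same expectation is at most $2+2\log^2((n+2)u)$, whose integral over that range is $O(1/n)$. This proves (11).

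For one score in part 3, consider the root mean square difference between $\Phi^{-1}(\mathrm{rank}/(n+1))$ and $\Phi^{-1}(F_i(Z_i))$. By (11) with $n-1$, its mean is at most $C\sqrt{\log n/n}$. Sorting is a contraction, so it is an $n^{-1/2}$-Lipschitz function of $n$ independent standard normals. Gaussian concentration bounds it by $Ce_1$ for all $i$ at once.

Let $\mathbf X$ and $\mathbf Z$ be the centered matrices of reconstructed and true latent scores in part 3. Let $\|\cdot\|_n$ be the Euclidean norm divided by $\sqrt n$. Together with (10), these bounds give, for all $v$,

$$\|(\mathbf X-\mathbf Z)v\|_n+|(\hat\delta-\delta)^Tv|\le C\tau(v),\qquad\tau(v)=e_1|v|_1+r|v|_2.\tag{12}$$

**Step 4: The weights.** Put

$$S=\operatorname{Cov}Z=\Sigma+\pi(1-\pi)\delta\delta^T,\qquad b=S^{-1}\delta=\frac\beta{1+\pi(1-\pi)\Delta^2}.$$

The vector $b$ is $s$-sparse, $|b|_2\le L^2$, and $\tau(b)\le C\zeta$. The variables $Z_i$ and $b^TZ$ have bounded sub-Gaussian norms. Bernstein's inequality gives

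$$|(\mathbf Z^T\mathbf Z/n-S)b|_\infty\le Ce_1,\qquad\|\mathbf Zb\|_n\le C.$$

Write $|v|_\Sigma^2=v^T\Sigma v$. Raskutti, Wainwright, and Yu (2010, Theorem 1) show that a matrix $\mathbf G$ with $n$ independent $N(0,\Sigma)$ rows, where $\Sigma$ has unit diagonal, satisfies

$$\|\mathbf Gv\|_n\ge\tfrac14|v|_\Sigma-9\sqrt{\log M/n}\,|v|_1\quad\text{for all }v$$

with probability at least $1-Ce^{-cn}$. Condition on the labels, and project $\mathbf Z$ orthogonally to the constant and label vectors. This leaves at least $n-2$ such rows, so

$$\|\mathbf Zv\|_n\ge c|v|_\Sigma-Ce_1|v|_1.\tag{13}$$

Let $h=\hat b-b$. Optimality and sparsity give

$$\tfrac12\|\mathbf Xh\|_n^2+C_0e_1(|h|_1-2\sqrt s\,|h|_2)\le|h^T(\hat Sb-\hat\delta)|.$$

The expression inside the absolute value equals

$$\langle\mathbf Xh,(\mathbf X-\mathbf Z)b\rangle_n+\langle(\mathbf X-\mathbf Z)h,\mathbf Zb\rangle_n+h^T(\mathbf Z^T\mathbf Z/n-S)b+h^T(\delta-\hat\delta).$$

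Its size is at most $C\zeta\|\mathbf Xh\|_n+C_2\tau(h)$, where $C_2$ does not depend on $C_0$. Take $C_0=C_2+1$ and use $|h|_2\le\sqrt L\,|h|_\Sigma$. Then

$$\tfrac14\|\mathbf Xh\|_n^2+e_1|h|_1\le C\zeta^2+C\zeta|h|_\Sigma.$$

Equations (12) and (13) also give $c|h|_\Sigma\le\|\mathbf Xh\|_n+C\tau(h)$. For small $\zeta$, we conclude that $|h|_\Sigma\le C\zeta$ and $e_1|h|_1\le C\zeta^2$.

Since $|\delta^Th|\le\Delta|h|_\Sigma$, we have $|\hat\delta^T\hat b-\delta^Tb|\le C\zeta$. The population denominator in step 3 of Algorithm 2 is $1/\{1+\pi(1-\pi)\Delta^2\}\ge c$. Hence

$$|\hat\beta-\beta|_\Sigma\le C\zeta,\qquad e_1|\hat\beta|_1\le\sigma:=C(e_1\sqrt s+\zeta^2).$$

**Step 5: Prediction.** Condition on parts 1–3. For a new sample, write $\hat\lambda-\lambda=D_1+D_2+D_3$, where

$$D_1=(\hat\beta-\beta)^TZ,\qquad D_3=\sum_i\hat\beta_i\{Q(\pi,\delta_i,\hat u_i)-Z_i\}.$$

The remainder $D_2$ collects the intercept error and the parameter errors in $Q$. Steps 3 and 4 give $|D_2|\le C\zeta$ everywhere and $ED_1^2\le C\zeta^2$. Averaging also over part 4, Minkowski's inequality and (11) give $ED_3^2\le C\sigma^2$. Markov's inequality now yields $\mathcal B\le C\zeta^2$.

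For classification,

$$\mathcal E\le\sum_{k=1}^3E\big[\min(|\lambda|,1)\,1\{|\lambda|\le3|D_k|\}\big].$$

The density of $\lambda$ is bounded above, and bounded below on $[-1,1]$. The term with $D_2$ is therefore $O(\zeta^2)$.

The vector $Z-\delta\beta^TZ/\Delta^2$ is a centered Gaussian independent of $(\lambda,Y)$. So $D_1=\alpha\lambda+R$, where $|\alpha|\le C\zeta\le1/6$, $R$ is independent of $\lambda$, and $ER^2\le C\zeta^2$. The event for $D_1$ implies $|\lambda|\le6|R|$, so this term is also $O(\zeta^2)$.

For $D_3$, condition on $\lambda=x\in[-1,1]$. Then $Z_i$ is normal with bounded mean and variance $1-\delta_i^2/\Delta^2$.

- If this variance is at least $1/2$, the density of $\lambda$ given $Z_i$ is bounded. By Bayes' formula, the conditional density of $Z_i$ is at most $Cp_i$. The second bound in (11) applies.
- Otherwise, use the first bound in (11) with $1/\{F_i(z)(1-F_i(z))\}\le Ce^{3z^2/4}$, which has bounded conditional expectation.

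Thus $E(D_3^2\mid\lambda=x)\le C\sigma^2$. By Chebyshev's inequality, the third term has mean at most

$$C\int_0^1x\min(1,\sigma^2/x^2)\,dx+C\sigma^2\le C\sigma^2\log N\le C(r^2+se_1^2\log N).$$

A final application of Markov's inequality completes the proof. ∎

### S5. Proof of Theorem 2

**A separation principle.** Suppose two laws of $(x,w)$ have densities bounded below on a fixed rectangle $I\times J$. Suppose their log-odds $\lambda,\lambda'$ have $x$-derivatives in $[c,C]$ there, and each has a zero in $I$ for every $w\in J$. If $|\lambda-\lambda'|\ge D$ on the rectangle, then for any output the two values of $\mathcal B$ sum to at least $cD^2$. The same holds for $\mathcal E$.

For $\mathcal B$, this follows from $|\eta-\eta'|\ge cD$. For $\mathcal E$, the two zeros are at least $cD$ apart. On the middle third between them, the Bayes rules disagree, and both $|2\eta-1|$ and $|2\eta'-1|$ are at least $cD$. Adding independent noise coordinates with a common law changes neither conclusion.

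**(a)** Define $\theta_t$ by

$$\pi=\rho_{12}=\delta_2=\tfrac12,\qquad\delta_1=1+t,$$

with all other scores independent standard normals. For $|t|\le1/2$, we have $\theta_t\in\Theta(M,2)$ and $\omega(\theta_t)=|t|/2$.

Let $x_t$ be the quantile of $Z_1$ under $\theta_t$ at the level that $x$ has under $\theta_0$. Take $\psi_1$ to be the inverse of $x\mapsto x_t$, and the other links to be the identity. Put $a_t=P_t(Y=1\mid Z_1=x_t)$. Then $(f_1,f_2)$ has density

$$q_t(x,w)=p_1(x)\big[(1-a_t)\,\phi_*(w-x_t/2)+a_t\,\phi_*(w-x_t/2+t/2)\big],$$

where $p_1$ is taken at $t=0$ and $\phi_*$ is the $N(0,3/4)$ density. Moreover,

$$\partial_tx_t=a_t,\qquad\operatorname{logit}a_t=(1+t)x_t-(1+t)^2/2.$$

Hence $|x_t-x|\le|t|$. The first three $t$-derivatives of the logarithm of each summand of $q_t$ are bounded by a polynomial in $|x|+|w|$. Also $q_t\le Cp_1(x)e^{-c(w-x/2)^2}$. Therefore $t\mapsto\sqrt{q_t}$ has three bounded derivatives in $L^2$.

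Because $\partial_tx_t=a_t$, the first derivative vanishes at $t=0$. So $\partial_t\sqrt{q_t}=tU+O(t^2)$ for a fixed $U\in L^2$. Integrating,

$$\|\sqrt{q_t}-\sqrt{q_{t'}}\|_2\le C(|t^2-t'^2|+|t^3-t'^3|).\tag{14}$$

If $N\omega^6\le c_1$, choose $t=-t'=2(c_1/N)^{1/6}$. Otherwise choose $t=2\omega$ and $t'=t+c_2/(\omega\sqrt N)$, with $c_2^2\le c_1$; then $t'\le3\omega$. In each case both parameters have diversity at least $\omega$, and $|t-t'|\ge cr_*$. For small constants, (14) makes the total variation distance between the two $N$-sample laws at most $1/3$.

The two values of $\mathrm{AUC}_1$ differ by at least $c|t-t'|$. The observed log-odds have the form $A_t(x)-2tw/3$, where $A$ is smooth and $A_0(x)=x-1/2$. Take $I=[0,1]$ and $J=[w_0,w_0+1]$, with $2w_0/3\ge1+\sup|\partial_tA_t(x)|$ over $x\in I$ and $|t|\le1/2$. For small $c_1$ and $\omega_0$, the separation principle applies with $D=|t-t'|$. Le Cam's two-point method proves (a).

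**(b)** Use identity links, $\pi=1/2$, $\Sigma=I$ and $\delta=(1,1,\alpha z)$, with $z\in\{0,1\}^{M-2}$. When $|\alpha z|_2\le1$ and $z$ has at most $s-2$ ones, this parameter lies in $\Theta(M,s)$ and has diversity 1. Even with labels, the Kullback–Leibler divergence between two such samples is $N|\delta-\delta'|_2^2/4$.

For $\mathcal R$ and $\mathcal A$, let $z$ range over the unit vectors and take $\alpha^2=c\log M/N$. A loss below a small multiple of $\alpha$ identifies $z$.

For $\mathcal B$ and $\mathcal E$, the Varshamov–Gilbert bound supplies admissible vectors at mutual Hamming distance at least $cs$, with log-cardinality at least $cs\log(eM/s)$. Take $\alpha^2=c\log(eM/s)/N$. For any two members, the component of $\delta-\delta'$ orthogonal to $\delta$ has length at least $|\delta-\delta'|_2/2$. Use the direction of $\delta$ for $x$ and the direction of this component for $w$. As in (a), the separation principle applies with $D=|\delta-\delta'|_2$.

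In both constructions, Fano's method gives the claim, or Le Cam's if there are only two hypotheses (Tsybakov, 2009, Chapter 2). ∎

### S6. Proofs of the corollaries

**Corollary 1.** Let $i\ne j$. If the scores lie in different groups, $\kappa_{ij}=\delta_j$. If they share a group, $\rho_{ij}\delta_i=(1-\nu_i)\delta_j$, where $\nu_i$ is the noise fraction of score $i$'s within-class variance. Then $\kappa_{ij}=\nu_i\delta_j$. For each $i$, choose $j\ne i$ with $\delta_j\ge1/L$. This gives $\omega\ge L^{-2}$, and Theorem 1 applies. ∎

**Corollary 2.** For (a), sufficiency follows from $\mathcal B\le CN^{-1/3}$. For necessity, let $\eta^t(x,w)$ be the posterior in the family of S5. At $t=0$,

$$\partial_t\eta^t=\partial_ta_t+W,\qquad W=-\tfrac23V(x)(w-x/2),\qquad E_0(W\mid x)=0.$$

For small $t$, score 1 is the best single score, so $\gamma(\theta_{\pm t})\sim t^2E_0W^2$. For any output, the two Brier losses under $\theta_{\pm t}$ sum to at least

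$$\tfrac12\int(\eta^t-\eta^{-t})^2\min(q_t,q_{-t})\ge(2-o(1))\,t^2E_0W^2.$$

They cannot both be at most half the gain. Take $t^2E_0W^2=2g$. By (14), distinguishing $\theta_t$ from $\theta_{-t}$ requires $N\ge cg^{-3}$.

For (b), each summand of $q_t$ has a square root that is Lipschitz in $t$ in $L^2$. A labeled sample therefore contributes $O(t^2)$ to the squared Hellinger distance between $\theta_t$ and $\theta_{-t}$. Taking $t=c\min(N^{-1/6},\ell^{-1/2})$ gives the lower bound.

When $\ell\le N^{1/3}$, Theorem 1 gives the upper bound. Otherwise, estimate $\delta_a$ from the empirical AUC of the labeled samples, clipped to $[0,L]$. Then (10) holds with $r=\ell^{-1/2}$, and Steps 3–5 are unchanged. ∎
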